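\documentclass[english]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\qt}{\widetilde{q}}
\newcommand{\mymid}{\,|\,}
\newcommand{\defn}{\coloneqq}

\title{Damping Can Make Natural Policy Gradient Methods\\ Doubly Exponentially Slow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The natural policy gradient (NPG) method solves every $\gamma$-discounted tabular Markov decision process (MDP) in a number of iterations that is polynomial in the effective horizon $H=\frac{1}{1-\gamma}$ and independent of the number of states. This guarantee concerns the pseudo-inverse of the Fisher matrix $F$. Implementations invert the damped matrix $F+\lambda I$ instead. We determine how much damping the guarantee tolerates under softmax parameterization with exact gradients. With $K\geq 10$ actions and polynomially many states, there is a phase transition at $\lambda=K^{-\Theta(H)}$. Below it, damped NPG retains the rate of NPG. Above it, damped NPG can take
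\[
\exp\big(K^{\Omega(H)}\big)\ \text{iterations}
\]
to reach an accuracy that NPG attains in $O(H\log K)$ iterations, even with a uniform initial policy and a uniform initial state distribution. Trust regions do not repair the damage: trust region policy optimization with inverse-polynomial damping can take $K^{\Omega(H)}$ iterations, for any number of conjugate gradient steps and any backtracking rule.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The natural policy gradient (NPG) method \citep{kakade2001} preconditions the gradient of the value function by the Fisher information matrix $F$. It is the basis of trust region policy optimization (TRPO) \citep{schulman2015} and of its Kronecker-factored relatives \citep{wu2017}, and it has an unusually clean theory. On a tabular Markov decision process (MDP) with softmax parameterization, NPG finds an $\varepsilon$-optimal policy in $O\big(\frac{1}{(1-\gamma)^2\varepsilon}\big)$ iterations, whatever the number of states \citep{agarwal2021}. Without the preconditioner, the policy gradient (PG) method can need a number of iterations that is doubly exponential in $\frac1{1-\gamma}$ \citep{li2023}. This contrast is a principal theoretical argument for natural gradients in reinforcement learning.

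The method that is analyzed is, however, not the method that is run. The Fisher matrix degenerates as the policy becomes deterministic, so implementations replace its pseudo-inverse by $(F+\lambda I)^{-1}$ for a small $\lambda>0$ \citep{wu2017,achiam2018,martens2020}. This \emph{damping} is usually regarded as a numerical safeguard. There are good reasons to expect it to be harmless. It leaves the stationary points unchanged, and it matters only in directions where the Fisher information is of order $\lambda$ or smaller.

Those directions correspond to actions that have become rare, and reviving rare actions quickly is exactly what NPG does better than PG. Existing analyses do not resolve this tension: they use the pseudo-inverse, assume that the Fisher matrix is uniformly nondegenerate, or carry the effect of an inexact solve as an error term. We are led to the following question.
\begin{center}
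\emph{Does NPG still converge in polynomial time when its Fisher matrix is damped,\\ and if so, how small must the damping be?}
\end{center}

\subsection{Main results}

The answer can be summarized as follows.
\begin{center}
\emph{Unless the damping is exponentially small in the effective horizon,\\ damped NPG can take doubly exponential time.}
\end{center}
Throughout, $\cS$ is the state space, $K$ is the number of actions, $H\defn\frac1{1-\gamma}$, and rewards lie in $[0,1]$, so that values lie in $[0,H]$. We write $\mu$ for the initial state distribution, $\eta_t$ for the stepsize, $V^{(t)}$ for the value function of the $t$-th iterate and $V^\star$ for the optimal value function. All methods start from the uniform policy and use exact gradients and Fisher matrices. Section~\ref{sec:background} gives the definitions.

\begin{theorem}\label{thm:lower}
Let $K\geq10$, $H\geq200$, $|\cS|\geq(KH)^{250}$ and
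\begin{equation}\label{eq:lambda-range}
\lambda\geq\min\big\{K^{-H/50000},\ (KH)^{-150}\big\}.
\end{equation}
There is an MDP with $|\cS|$ states and $K$ actions such that damped NPG, with uniform $\mu$ and any stepsizes $0<\eta_t\leq(1-\gamma)^2$, obeys
\[
V^\star(\mu)-V^{(T)}(\mu)>0.05H\qquad\text{whenever}\qquad\sum_{t<T}\eta_t<\exp\big(K^{H/100}\big).
\]
\end{theorem}

\begin{remark}[Larger stepsizes]
Multiplying all rewards by a constant has the same effect on the iterates as multiplying all stepsizes by it. Hence the theorem extends to stepsizes bounded by any $\eta_{\max}>(1-\gamma)^2$, with $0.05H$ replaced by $0.05/(H\eta_{\max})$.
\end{remark}

\begin{remark}[Constants]
The numerical exponents were chosen to keep the proofs short, and are far from optimal.
\end{remark}

Our second result shows that the range \eqref{eq:lambda-range} is essentially the largest possible.

\begin{theorem}\label{thm:upper}
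Consider any MDP with $K$ actions, any $\mu$ with $\mu_{\min}\defn\min_s\mu(s)>0$, any constant stepsize $\eta>0$ and any $T\geq1$. If
\begin{equation}\label{eq:lambda-small}
0<\lambda\leq\frac{\mu_{\min}}{HT}\exp\big(-H(\log K+2\eta H^2)\big),
\end{equation}
then damped NPG obeys
\[
\big\|V^\star-V^{(T)}\big\|_\infty\leq\frac{\log K}{\eta T}+\frac{2H^2}{T}.
\]
\end{theorem}

TRPO rescales the damped direction to fill a trust region of radius $\delta$. Its stepsize therefore grows without bound on a plateau, and Theorem~\ref{thm:lower} does not apply. It is nevertheless exponentially slow.

\begin{theorem}\label{thm:trpo}
Let $K\geq10$, $H\geq200$ and $\lambda,\delta>0$. There is an MDP with $K$ actions and at most $(KH)^{257}\big(1+\frac{1+\delta}{\lambda}\big)$ states with the following property. TRPO with uniform $\mu$, radius $\delta$, any damping parameters $\lambda_t\geq\lambda$, any numbers of conjugate gradient steps and any backtracking rule obeys
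\[
V^\star(\mu)-V^{(T)}(\mu)>0.05H\qquad\text{for all }T<K^{H/100}.
\]
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
algorithm & iteration complexity & reference\\
\midrule
NPG, pseudo-inverse & $O(H\log K)$ & \citet{agarwal2021}\\
PG, three actions & at least $|\cS|^{2^{\Omega(H)}}$ & \citet{li2023}\\
damped NPG, $\lambda\leq K^{-3H}$ & $O(H\log K)$ & \textbf{Theorem~\ref{thm:upper}}\\
damped NPG, $\lambda\geq K^{-H/50000}$ & at least $\exp(K^{\Omega(H)})$ & \textbf{Theorem~\ref{thm:lower}}\\
TRPO, $\lambda^{-1},\delta\leq\mathrm{poly}(K,H)$ & at least $K^{\Omega(H)}$ & \textbf{Theorem~\ref{thm:trpo}}\\
\bottomrule
\end{tabular}
\caption{Worst-case iteration complexity under softmax parameterization, for large $H$, $|\cS|=\mathrm{poly}(K,H)$ and uniform $\mu$. The target accuracy is $0.05H$, except in the second row, where it is $0.07$. The NPG rows use $\eta=(1-\gamma)^2$.}
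\label{tab:compare}
\end{table}

We discuss some implications below; see also Table~\ref{tab:compare}.

\paragraph{A phase transition.} Take $K\geq10$, $\eta=(1-\gamma)^2$, uniform $\mu$ and $(KH)^{250}\leq|\cS|\leq K^{H/2}$. If $\lambda\leq K^{-3H}$, then \eqref{eq:lambda-small} holds with $T=\lceil20H(\log K+2)\rceil$, and these $T$ iterations reach accuracy $0.05H$ on every MDP. If $\lambda\geq K^{-H/50000}$, the same accuracy can require $\exp(K^{H/100})$ iterations. The critical value of $\log(1/\lambda)$ is thus $\Theta(H\log K)$.

\paragraph{Comparisons with prior results.} The rate in Theorem~\ref{thm:upper} is within a factor of two of the rate $\frac{\log K}{\eta T}+\frac{H^2}{T}$ that \citet{agarwal2021} proved for undamped NPG. To our knowledge, no superpolynomial lower bound was known for damped NPG or damped TRPO. The lower bound of \citet{li2023} concerns the exact PG update with a small constant stepsize. It covers neither the unbounded stepsizes of TRPO nor the regime of small $\lambda$, in which the damping is initially exponentially smaller than every nonzero eigenvalue of $F$.

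\paragraph{Crux of our design.} A damped step acts like NPG on actions of probability well above $\lambda$, and like PG on actions of probability well below $\lambda$, up to visitation factors. Penalizing an action for a polynomially long time therefore pushes its probability only slightly below $\lambda$, from where it recovers quickly. We overcome this in two stages.
\begin{itemize}
\item \emph{(Overshooting the damping level)} Once the logit of the optimal action has stalled, we let a near-tie among the other actions be resolved. The logits sum to zero, so the winning logit rises, and the probability of the optimal action drops to $\lambda^{1.7}$. This takes time $O(\log\frac1\lambda)$, and a combination lock hides the optimal action for time $\Theta(H\log K)$. Comparing these two times gives the threshold.
\item \emph{(Amplification)} We feed the resulting delay into a chain of $\Theta(H)$ states, each of which raises the delay to a power of order $K$.
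\end{itemize}
The amplification scheme is due to \citet{li2023}, who obtained the power $1.5$ for PG from a third, decoy action and the conservation of the logit sum. We also use their devices of buffer and booster states. Their link relies on two action values that become nearly equal over time. Ours uses duplicated actions and fixed gaps, which gives a power of order $K$ and makes the link robust to preconditioning, inexact solves and adaptive stepsizes.

\subsection{Other related works}

\paragraph{Convergence of NPG and TRPO.} Tabular analyses of NPG view it as mirror descent at each state, following \citet{evendar2009}. This view yields sublinear and linear rates, with and without regularization \citep{agarwal2021,shani2020,cen2022,xiao2022}; see \citet{nanda2026} and \citet{barua2026} for recent developments. The proof of Theorem~\ref{thm:upper} adapts the telescoping argument of \citet{agarwal2021}. For general policy classes, \citet{liu2020} assume a uniformly nondegenerate Fisher matrix, and \citet{xu2020} use a damped matrix and treat its effect as an approximation error.

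\paragraph{Plateaus and their remedies.} \citet{mei2020} showed that softmax PG is slow to leave nearly deterministic policies. Proposed remedies change the parameterization \citep{mei2020,labbi2026} or reweight the update \citep{mei2026}. \citet{liu2024} proved that softmax PG improves the value function for every stepsize, and Lemma~\ref{lem:step} below gives the analogue for every damping level. Delays that compound along a sequence of saddle points also underlie the lower bound of \citet{du2017} for gradient descent.

\subsection{Paper organization}
Section~\ref{sec:background} defines the algorithms, and Section~\ref{sec:construction} constructs the hard MDP. Section~\ref{sec:analysis} derives Theorems~\ref{thm:lower} and~\ref{thm:trpo} from a sequence of lemmas. Section~\ref{sec:discussion} lists open questions. The appendices prove the lemmas and Theorem~\ref{thm:upper}.

\section{Background}\label{sec:background}

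\paragraph{Discounted MDPs.} An MDP consists of a finite state space $\cS$, an action space $\cA$ of size $K$, a transition kernel $P$, a reward function $r:\cS\times\cA\to[0,1]$ and a discount factor $\gamma\in(0,1)$. For a policy $\pi$, let
\[
V^\pi(s)\defn\mathbb{E}\Big[\sum_{k\geq0}\gamma^kr(s^k,a^k)\,\Big|\,s^0=s\Big],\qquad
Q^\pi(s,a)\defn r(s,a)+\gamma\sum_{s'}P(s'\mymid s,a)V^\pi(s'),
\]
and $V^\pi(\mu)\defn\sum_s\mu(s)V^\pi(s)$. We mostly use the normalized quantities
\[
\Vb^\pi\defn V^\pi/H\in[0,1],\qquad q^\pi\defn Q^\pi/H\in[0,1].
\]
The discounted visitation distribution is $d^\pi(s)\defn(1-\gamma)\sum_{k\geq0}\gamma^k\,\mathbb{P}(s^k=s\mymid s^0\sim\mu)$, and it satisfies $d^\pi(s)\geq\mu(s)/H$. We use the standard policy improvement lemma: if $\langle\pi'(\cdot\mymid s),Q^\pi(s,\cdot)\rangle\geq V^\pi(s)$ for all $s$, then $V^{\pi'}\geq V^\pi$ at every state.

\paragraph{Softmax parameterization and damped NPG.} The softmax policy is $\pi_\theta(a\mymid s)\propto e^{\theta(s,a)}$. The Fisher matrix $F=\mathbb{E}_{s\sim d^\pi,a\sim\pi}[\nabla\log\pi_\theta(a\mymid s)\nabla\log\pi_\theta(a\mymid s)^\top]$ is block diagonal. With $\pi_s\defn\pi_\theta(\cdot\mymid s)$, its blocks and those of the gradient $g\defn\nabla_\theta V^{\pi_\theta}(\mu)$ are \citep{agarwal2021}
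\begin{equation}\label{eq:blocks}
F_s=d^\pi(s)\big(\mathrm{diag}(\pi_s)-\pi_s\pi_s^\top\big),\qquad g_s=H^2F_s\,q^\pi(s,\cdot).
\end{equation}
A superscript $(t)$ denotes evaluation at the $t$-th iterate. Damped NPG starts from $\theta^{(0)}=0$ and iterates
\begin{equation}\label{eq:npg}
\theta^{(t+1)}=\theta^{(t)}+\eta_t\big(F^{(t)}+\lambda I\big)^{-1}g^{(t)}.
\end{equation}

\paragraph{TRPO.} Let $p^{(t)}$ be the output of $k_t\geq1$ conjugate gradient steps, started at zero, on the system $(F^{(t)}+\lambda_tI)p=g^{(t)}$. Exact solves are included. TRPO starts from $\theta^{(0)}=0$ and iterates
\begin{equation}\label{eq:trpo}
\theta^{(t+1)}=\theta^{(t)}+\alpha_tp^{(t)},\qquad\alpha_t\geq0,\qquad\alpha_t^2\,p^{(t)\top}\big(F^{(t)}+\lambda_tI\big)p^{(t)}\leq2\delta.
\end{equation}
As in common implementations \citep{achiam2018}, the damped matrix is used both in the solve and in the step length. Those implementations take the largest feasible $\alpha_t$ and then backtrack. We allow $\lambda_t\geq\lambda$, $k_t$ and $\alpha_t$ to be chosen in any way consistent with \eqref{eq:trpo}.

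\section{Construction of a hard MDP}\label{sec:construction}

Fix $K$, $H$, $|\cS|$ and $\lambda$ as in Theorem~\ref{thm:lower}, let $\mu$ be uniform, and set
\begin{equation}\label{eq:params}
L\defn KH,\qquad\Delta\defn\frac1L,\qquad m\defn K-2,\qquad N\defn\Big\lfloor\frac H{40}\Big\rfloor,\qquad c_i\defn\frac12+5i\Delta.
\end{equation}
Then $L\geq200K\geq2000$, $m\geq8$, $N\geq H/50$, and $c_i\leq0.525$ for $i\leq2N$. We now describe the MDP $\cM$.

\paragraph{State space partitioning.} There are two absorbing states $\top$ and $\bot$, chain states $s_1,\ldots,s_{2N}$, and a \emph{primer} consisting of a state $s_0$ and some auxiliary states. All remaining states are \emph{boosters}; they make up at least half of $\cS$.

\paragraph{Transitions and rewards.} The reward is $1$ at $\top$ and $0$ at $\bot$. Other rewards are $0$ unless specified. An \emph{exit of value $c$} is an action that earns reward $c$ and moves to $\top$ with probability $c$ and to $\bot$ otherwise. Its normalized Q-value is $c$ under every policy.
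\begin{itemize}
\item \emph{Chain states $s_i$, $1\leq i\leq2N$.} There are three types of actions.
\begin{itemize}
\item The action $a_0$, present in $m$ identical copies, is an exit of value $c_i$.
\item The \emph{decoy} $a_1$ earns reward $c_i'\defn(1-\Delta)c_i+\Delta^2$. It moves to $s_{i-1}$ with probability $\Delta$, to $\top$ with probability $c_i'$, and to $\bot$ otherwise.
\item The action $a_2$ moves to $s_{i-1}$.
\end{itemize}
\item \emph{Boosters.} Every action moves to a uniformly random element of $\{s_0,\ldots,s_{2N}\}$.
\item \emph{The primer when $\lambda<L^{-150}$.} There are lock states $z_1,\ldots,z_N$, and we put $z_0\defn\top$. At $z_j$, one action moves to $z_{j-1}$ and all others move to $\bot$. At $s_0$, the action $a_0$ is an exit of value $\frac12-\frac1{400}$ present in $m$ copies, $a_1$ is an exit of value $\frac12$, and $a_2$ moves to $z_N$.
\item \emph{The primer when $\lambda\geq L^{-150}$.} There are $\lceil|\cS|/4\rceil$ buffer states. At each of them, one action moves to $\top$ and all others move to $\bot$. At $s_0$, every action moves to a uniformly random buffer state.
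\end{itemize}

\paragraph{Values of the constructed MDP.} For $1\leq i\leq2N$, define the \emph{signal} $x_i\defn\gamma\Vb(s_{i-1})-c_i\in[-1,1]$. Under every policy, the Bellman equation gives
\begin{equation}\label{eq:q}
q(s_i,a_0)=c_i,\qquad q(s_i,a_1)=c_i+\Delta(x_i+\Delta),\qquad q(s_i,a_2)=c_i+x_i.
\end{equation}
From each $s_i$ one can reach $\top$ with certainty in at most $3N+1\leq H/10$ steps. By Bernoulli's inequality,
\begin{equation}\label{eq:vstar}
\Vb^\star(s_i)\geq\gamma^{3N+1}\geq0.9.
\end{equation}

\section{Analysis: proof outline}\label{sec:analysis}

\subsection{Preparation: the damped step and crossing times}

\paragraph{A closed form for the damped step.} When a state $s$ and an iteration $t$ are fixed, we write $\pi$, $q$ and $\theta$ for the corresponding vectors in $\mathbb{R}^K$. A superscript $+$ marks the next iterate, and $v\defn\theta^+-\theta$. Define the effective damping and the weights
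\[
\nu\defn\frac{\lambda}{d^{(t)}(s)},\qquad\omega_a\defn\frac{\pi_a}{\pi_a+\nu}\in(0,1).
\]
The following lemma holds for every MDP. It is proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:step}
Consider the update \eqref{eq:npg} with any $\eta_t,\lambda>0$ and any $\mu$ of full support, and put $h\defn\eta_tH^2$. At every state and for every action $a$,
\begin{gather}
v_a=h\omega_a(q_a-b),\qquad\text{where }b\defn\frac{\sum_{a'}\omega_{a'}q_{a'}}{\sum_{a'}\omega_{a'}},\label{eq:closed}\\
h\big(q_a-\langle\pi^+,q\rangle\big)\ \leq\ \log\frac{\pi_a^+}{\pi_a}+\frac{\nu v_a}{\pi_a}\ \leq\ h\big(q_a-\langle\pi,q\rangle\big).\label{eq:sandwich}
\end{gather}
In particular, $V^{(t+1)}\geq V^{(t)}$ at every state.
\end{lemma}

\paragraph{Admissible trajectories.} To treat \eqref{eq:npg} and \eqref{eq:trpo} together, we isolate the properties that the chain needs. Put $\xi\defn\Delta^3$.

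\begin{definition}\label{def:adm}
A sequence $\{\theta^{(t)}\}$ on $\cM$ with $\theta^{(0)}=0$ is \emph{admissible} if there are numbers $h_t\geq0$ such that the following hold at every iteration and state.
\begin{itemize}
\item[(A1)] Equation \eqref{eq:closed} holds with $h=h_t$ and with $q$ replaced, also in the definition of $b$, by a vector $\qt$. Here $\|\qt-q\|_\infty\leq\xi$, and copies of an action have the same entry of $\qt$.
\item[(A2)] $V^{(t+1)}(s)\geq V^{(t)}(s)$.
\item[(A3)] $|v_a|\leq\max\{\omega_a,\xi\}$ for every $a$.
\end{itemize}
\end{definition}

By Lemma~\ref{lem:step}, damped NPG with $\eta_t\leq H^{-2}$ is admissible, with $\qt=q$ and $h_t=\eta_tH^2\leq1$. In general $h_t$ may be arbitrarily large. Along any admissible trajectory, the logits of a state sum to zero, copies of an action have equal logits, $|v_a|\leq1$, $|\qt_a-b|\leq2$, and each signal $x_i^{(t)}$ is nondecreasing in $t$.

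\paragraph{Crossing times.} Define the clock $\tau(t)\defn\sum_{j<t}h_j$, and let
\begin{equation}\label{eq:crossing}
t_i\defn\min\big\{t:x_i^{(t)}>-2\Delta\big\},\qquad U_i\defn\frac{\tau(t_i)}{\lambda},\qquad U_\star\defn L^{24}\Big(1+\frac1\lambda\Big)^{3/2},
\end{equation}
with $\min\emptyset=\infty$. Before $t_i$, the exit looks best at $s_i$ and the optimal action $a_2$ looks worst.

\subsection{A high-level picture}

Consider a chain state, and let $y_0,y_1,y_2$ be the values of $e^{-\theta(s_i,a)}$ for $a=a_0,a_1,a_2$. Since the logits sum to zero, $y_0^my_1y_2=1$. The number $y_a$ behaves like a debt. For a rare action it changes at a rate proportional to minus the advantage, with a proportionality factor shared by all actions. Ignoring powers of $L$, the state passes through three stages.
\begin{enumerate}
\item \emph{Waiting.} The debts $y_1$ and $y_2$ grow to some level $Y$. The compensating gain is shared among the $m$ exits, so that $y_0\approx Y^{-2/m}$. This takes time $U_i\approx1/\pi(a_2\mymid s_i)\approx Y^{K/m}$.
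\item \emph{The decoy takes over.} When the signal rises, both debts are repaid. By \eqref{eq:q}, the decoy always beats the mixture $(1-\Delta)a_0+\Delta a_2$ by $\Delta^2$. It therefore clears its debt while $y_2$ is still of order $Y$.
\item \emph{The exits fall.} All $m$ exits now accumulate debts of order $Y$, and the entire gain goes to the single decoy. Thus $y_1\approx Y^{-(m+1)}$, and $a_2$ needs time $U_{i+1}\approx Y^K\approx U_i^m$ to recover.
\end{enumerate}

\subsection{Proof outline}

\subsubsection*{Step 1: reducing the problem to crossing times}

\begin{lemma}\label{lem:basic}
Every admissible trajectory has the following properties.
\begin{itemize}
\item[(i)] At each of $s_0,\ldots,s_{2N}$, one has $\lambda\leq\nu\leq L^2\lambda$.
\item[(ii)] Let $1\leq i<2N$. If $x_i^{(t)}\leq0$ or $\theta^{(t)}(s_i,a_2)\leq-\log L$, then $t<t_{i+1}$. In particular, $t_1\leq\cdots\leq t_{2N}$.
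\item[(iii)] If $t<t_{N+1}$, then $V^\star(\mu)-V^{(t)}(\mu)>0.05H$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:prelim}. By part (iii), it suffices to bound $t_{N+1}$ from below.

\subsubsection*{Step 2: producing an initial delay}

\begin{lemma}\label{lem:primer}
Suppose that $t_1<\infty$. Then $U_1\geq U_\star$ in each of the following cases:
\begin{itemize}
\item[(i)] $\lambda\geq L^{-150}$, and the trajectory is admissible;
\item[(ii)] $K^{-H/50000}\leq\lambda<L^{-150}$, and the trajectory is generated by \eqref{eq:npg} with $\eta_t\leq H^{-2}$.
\end{itemize}
\end{lemma}

Case (ii) is the overshooting phenomenon, and is the only place where the lower bound on $\lambda$ is used. The proof is in Appendix~\ref{app:primer}.

\subsubsection*{Step 3: converting a delay into a debt}

\begin{lemma}\label{lem:debt}
Consider an admissible trajectory and $1\leq i\leq2N$ with $t_i<\infty$ and $U_i\geq U_\star$. Then
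\[
Y_i\defn\exp\big(-\theta^{(t_i)}(s_i,a_2)\big)\geq\big(U_i/L^4\big)^{m/K}.
\]
\end{lemma}

\subsubsection*{Step 4: converting a debt into a longer delay}

\begin{lemma}\label{lem:amplify}
Consider an admissible trajectory and $1\leq i<2N$ with $t_{i+1}<\infty$ and $U_i\geq U_\star$. Then
\[
U_{i+1}\geq\big(Y_i/L^6\big)^K\geq U_i^{m/2}.
\]
\end{lemma}

Lemmas~\ref{lem:debt} and~\ref{lem:amplify} are proved in Appendix~\ref{app:chain}.

\subsubsection*{Step 5: establishing Theorem~\ref{thm:lower}}

If $t_{N+1}=\infty$, the theorem follows from Lemma~\ref{lem:basic}(iii). Otherwise $t_1,\ldots,t_{N+1}$ are finite, and Lemmas~\ref{lem:primer} and~\ref{lem:amplify} give, by induction,
\begin{equation}\label{eq:final}
U_{N+1}\geq U_\star^{E},\qquad\text{where }E\defn(m/2)^N\geq K^{N/2}\geq K^{H/100}.
\end{equation}
Here we used $m/2\geq\sqrt K$ for $K\geq10$. Since $U_\star\geq\max\{H^2/\lambda,e^2\}$ and $E\geq2$,
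\[
\sum_{t<t_{N+1}}\eta_t=\frac{\lambda U_{N+1}}{H^2}\geq U_\star^{E-1}\geq e^E\geq\exp\big(K^{H/100}\big).
\]
Every $T$ as in the theorem therefore satisfies $T<t_{N+1}$, and Lemma~\ref{lem:basic}(iii) completes the proof.

\subsubsection*{Step 6: adapting the argument to establish Theorem~\ref{thm:trpo}}

Let $J\defn\lceil L^6(1+2\delta)/\lambda\rceil$. Construct $\cM$ with $\lceil L^{250}\rceil$ states for the damping parameter $J\lambda\geq1$, so that its primer consists of buffer states. Let $\cM^J$ be the disjoint union of $J$ copies of $\cM$. Its size is as stated in Theorem~\ref{thm:trpo}.

\begin{lemma}\label{lem:trpo}
When TRPO is run on $\cM^J$, all copies have the same parameters at all times. These parameters form an admissible trajectory on $\cM$ for the damping parameter $J\lambda$.
\end{lemma}

The proof is in Appendix~\ref{app:trpo}. The optimality gap on $\cM^J$ equals the gap on a single copy, so we may again assume that $t_{N+1}<\infty$. Lemmas~\ref{lem:primer}(i) and~\ref{lem:amplify}, with $J\lambda$ in place of $\lambda$, yield \eqref{eq:final}. A logit moves by at most $1$ per iteration. Hence Lemma~\ref{lem:debt} gives
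\[
t_{N+1}\geq\log Y_{N+1}\geq0.8\log\big(U_{N+1}/L^4\big)\geq0.4E\log U_\star\geq K^{H/100}.
\]
Lemma~\ref{lem:basic}(iii) now proves Theorem~\ref{thm:trpo}.

\section{Discussion}\label{sec:discussion}

The polynomial-time guarantee of NPG survives a fixed amount of damping only when that amount is exponentially small in the horizon. Any larger amount can cause a doubly exponential slowdown, and trust-region normalization with ordinary damping still leaves an exponential one. The advantage of NPG over PG in the worst case thus depends on inverting exponentially small eigenvalues of the Fisher matrix.

The shape of the damping term matters. Replacing $\lambda I$ by $\lambda\,\mathrm{diag}\big(d^\pi(s)\pi(a\mymid s)\big)$ gives the direction $H(Q^\pi-V^\pi)/(1+\lambda)$, as \eqref{eq:blocks} shows, and so reproduces the policies of undamped NPG with a smaller stepsize. It would be useful to find an analogue for neural policies, which our tabular results do not cover. We also leave open the sharp constant in the threshold, and the complexity of adaptive rules that let $\lambda_t$ tend to zero with the gradient.

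\appendix

\section{Preliminary facts}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:step}}

Let $C\defn\mathrm{diag}(\pi)-\pi\pi^\top$. By \eqref{eq:blocks}, the update reads $(C+\nu I)v=hCq$, that is, $\nu v=C(hq-v)$. The entries of any vector in the range of $C$ sum to zero, so $\sum_av_a=0$. In coordinates, $\nu v_a=\pi_a(hq_a-v_a-hb)$ for a scalar $b$ independent of $a$. Hence $v_a=h\omega_a(q_a-b)$, and $\sum_av_a=0$ determines $b$. This proves \eqref{eq:closed}.

Rewrite \eqref{eq:closed} as $h(q_a-b)=v_a+\nu v_a/\pi_a$. Let $\zeta\defn\sum_a\pi_ae^{v_a}$, so that $\pi_a^+=\pi_ae^{v_a}/\zeta$. Subtracting the averages of the rewritten identity under $\pi$ and under $\pi^+$ gives
\begin{align*}
h\big(q_a-\langle\pi,q\rangle\big)&=v_a-\langle\pi,v\rangle+\frac{\nu v_a}{\pi_a},\\
h\big(q_a-\langle\pi^+,q\rangle\big)&=v_a-\langle\pi^+,v\rangle+\frac{\nu v_a}{\pi_a}-\frac\nu\zeta\sum_{a'}v_{a'}e^{v_{a'}}.
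\end{align*}
The last sum equals $\sum_{a'}v_{a'}(e^{v_{a'}}-1)\geq0$. Nonnegativity of the two Kullback--Leibler divergences between $\pi$ and $\pi^+$ gives $\langle\pi,v\rangle\leq\log\zeta\leq\langle\pi^+,v\rangle$. Since $\log(\pi_a^+/\pi_a)=v_a-\log\zeta$, we obtain \eqref{eq:sandwich}. In particular $\langle\pi^+,q\rangle\geq\langle\pi,q\rangle$, and the policy improvement lemma applies. \qed

\subsection{Proof of Lemma~\ref{lem:basic}}

(i) Counting only the first transition out of the boosters, we get
\[
1\geq d^\pi(s_i)\geq\frac{(1-\gamma)\gamma}{2(2N+1)}\geq H^{-2}\geq L^{-2}.
\]

(ii) The logits sum to zero, so $\sum_ae^{\theta_a}\geq1$ and $\pi_a\leq e^{\theta_a}$. Under either hypothesis, $\pi(a_2\mymid s_i)x_i\leq\Delta$. By \eqref{eq:q}, $\Vb(s_i)\leq c_i+3\Delta$, and hence $x_{i+1}\leq c_i+3\Delta-c_{i+1}=-2\Delta$. As the signal is nondecreasing, $t<t_{i+1}$.

(iii) For $N<i\leq2N$ we have $t<t_i$, so $\Vb^{(t)}(s_i)\leq c_i\leq0.525$ by \eqref{eq:q}. By \eqref{eq:vstar}, each booster has normalized gap at least $\gamma\frac N{2N+1}\cdot0.375>0.1$. Boosters make up at least half of $\cS$, and all other gaps are nonnegative. \qed

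\subsection{Preservation of order}

\begin{lemma}\label{lem:order}
In an admissible step, if $\qt_a\geq\qt_{a'}$ and $\theta_a\geq\theta_{a'}$, then $\theta_a^+\geq\theta_{a'}^+$.
\end{lemma}

\begin{proof}
We have $\omega_a\geq\omega_{a'}$. If $\qt_a\geq b$, it follows that $v_a\geq v_{a'}$. Otherwise both increments are nonpositive. Using $\omega_{a'}/\omega_a\geq\pi_{a'}/\pi_a$ and $|v_a|\leq1$, we get
\[
|v_{a'}|\geq|v_a|\,e^{-(\theta_a-\theta_{a'})}\geq|v_a|-(\theta_a-\theta_{a'}),
\]
which is the claim.
\end{proof}

\section{Analysis of the primer (Lemma~\ref{lem:primer})}\label{app:primer}

By the definition of $t_1$, we have $\Vb^{(t_1)}(s_0)>\frac12+3\Delta$.

\subsection{Case (i): buffer states}

A buffer state is visited at most once, with probability at most $5/|\cS|$. At such a state $\omega_a\leq1/\nu\leq5/(\lambda|\cS|)$, and so $|v_a|\leq10h_t/(\lambda|\cS|)$. If $\tau(t)\leq\lambda|\cS|/20$, then all buffer logits lie in $[-\frac12,\frac12]$, and $\Vb^{(t)}(s_0)\leq e/K<\frac12$. Therefore
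\[
U_1>\frac{|\cS|}{20}\geq L^{24}\big(2L^{150}\big)^{3/2}\geq U_\star.
\]

\subsection{Case (ii): overshooting the damping level}

Here $\qt=q$ and $h_t\leq1$. Put $\ell\defn\log(1/\lambda)$ and $\epsilon\defn1/400$. The assumptions give $\ell>1000$ and $N\log K\geq1000\ell$.

\paragraph{The lock stays closed.} At $z_j$, the action leading to $z_{j-1}$ has the largest Q-value, so its logit does not decrease. Let $p_j$ be its probability. The right inequality in \eqref{eq:sandwich} gives
\[
\log(p_j^+/p_j)\leq h\big(\Vb(z_{j-1})-\Vb(z_j)\big).
\]
The right-hand sides sum to at most $h$. Since $\Vb(z_N)=\gamma^N\prod_jp_j$, we conclude that $\Vb^{(t)}(z_N)\leq K^{-N}e^{\tau(t)}$.

Call an iteration \emph{early} if $\tau(t)\leq810\ell$. At early iterations $q(s_0,a_2)\leq e^{-190\ell}\leq0.1$, so $\Vb(s_0)\leq\frac12$. In particular $\tau(t_1)>810\ell$.

\paragraph{Early dynamics at $s_0$.} Use subscripts $0,1,2$ for one copy of $a_0$, for $a_1$ and for $a_2$. Define
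\begin{equation}\label{eq:D}
S\defn\theta_1-\theta_0,\qquad G\defn-\theta_2,\qquad D\defn\theta_1-\theta_2=\frac{(m+2)G+mS}{m+1},
\end{equation}
where the last identity uses $m\theta_0+\theta_1+\theta_2=0$. At early iterations $q_1>q_0>q_2$, so Lemma~\ref{lem:order} gives $\theta_1\geq\theta_0\geq\theta_2$. Hence
\begin{equation}\label{eq:probs}
e^{-S}/K\leq\pi_0\leq e^{-S},\qquad e^{-D}/K\leq\pi_2\leq e^{-G}.
\end{equation}
The action $a_2$ carries at most a $1/K$ share of the weight in $b$. Thus $b-q_2\geq0.9(0.4-\epsilon)\geq\frac14$, and
\begin{equation}\label{eq:G}
G^+-G\geq h\omega_2/4.
\end{equation}
Moreover $S^+-S=h\big[\omega_0\epsilon+(\omega_1-\omega_0)(q_1-b)\big]$ with $0\leq q_1-b\leq1$, so
\begin{equation}\label{eq:S}
h\omega_0\epsilon\leq S^+-S\leq h(\epsilon+1-\omega_0).
\end{equation}
Finally, Lemma~\ref{lem:basic}(i) and $\lambda<L^{-150}$ give $\nu\geq\lambda$ and $K\nu\leq L^3\lambda\leq\lambda^{0.98}$.

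\paragraph{Stage 1: $a_2$ reaches the damping level.} Let $t'$ be the first iteration with $\pi_2\leq\nu$. Before $t'$ we have $\omega_2>\frac12$ and $\pi_2>\lambda$. For early $t<t'$, \eqref{eq:probs} and \eqref{eq:G} then give $\tau(t)/8\leq G^{(t)}<\ell$. The clock has increments at most $1$ and eventually exceeds $810\ell$. Hence $t'$ is finite and $\tau(t')\leq8\ell+1$.

While $S\leq\ell/2$, we have $1-\omega_0\leq\nu/\pi_0\leq\lambda^{0.48}\leq\epsilon$. By \eqref{eq:S} and induction, $S^{(t')}\leq2\epsilon(8\ell+1)\leq0.05\ell$. On the other hand, \eqref{eq:probs} gives $D^{(t')}\geq-\log(K\nu)\geq0.98\ell$. By \eqref{eq:D},
\[
G^{(t')}\geq\frac{m+1}{m+2}\big(D^{(t')}-S^{(t')}\big)\geq0.837\ell.
\]

\paragraph{Stage 2: the near-tie is resolved.} Let $t''$ be the first iteration from $t'$ on with $\pi_0\leq\nu$. For early $t\in[t',t'')$, \eqref{eq:probs} and \eqref{eq:S} give $\frac\epsilon2(\tau(t)-\tau(t'))\leq S^{(t)}<\ell$. Hence $\tau(t'')\leq\tau(t')+800\ell+1\leq810\ell$, and $t''$ is early. By \eqref{eq:probs}, $S^{(t'')}\geq0.98\ell$. Since $G$ has not decreased, \eqref{eq:D} gives
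\[
D^{(t'')}\geq G^{(t')}+\tfrac89S^{(t'')}\geq1.708\ell\geq1.7\ell+2.
\]

\paragraph{Stage 3: recovery is slow.} Consider any iteration, early or not. If $q_1\geq b$, then $v_1\geq0$. If $q_1<b$, then $v_0\leq0$, so $v_1=-mv_0-v_2\geq-v_2$. In both cases,
\[
D^+-D=v_1-v_2\geq-2|v_2|\geq-2h\omega_2\geq-2he^{-D}/\lambda.
\]
Thus a step from $D\geq1.7\ell$ reduces $D$ by at most $2h\lambda^{0.7}$. By induction, $D^{(t)}\geq1.7\ell$ for all $t\geq t''$ with $\tau(t)\leq\lambda^{-0.7}$. For these $t$ we have $\Vb^{(t)}(s_0)\leq\frac12+\pi_2\leq\frac12+\lambda^{1.7}\leq\frac12+\Delta$. Since $t_1>t''$, it follows that $\tau(t_1)>\lambda^{-0.7}$, and so
\[
U_1>\lambda^{-1.7}\geq L^{30}\lambda^{-3/2}\geq U_\star.
\]
This completes the proof. \qed

\section{Analysis of a chain state (Lemmas~\ref{lem:debt} and~\ref{lem:amplify})}\label{app:chain}

Fix an admissible trajectory and a chain state $s_i$. Write $x=x_i$, and use subscripts $0,1,2$ as before.

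\subsection{The dynamics of the debts}

Define
\[
y_a\defn e^{-\theta_a},\qquad Z\defn\sum_{a\in\cA}e^{\theta_a},\qquad\sigma\defn\frac1{\nu Z},\qquad w\defn h\sigma,\qquad M\defn L^4\Big(1+\frac1\lambda\Big).
\]
Then $y_0^my_1y_2=1$, so $\min_ay_a\leq1$ and $Z\geq1$. Consequently $1+\sigma\leq\Delta^4M$. Since $\pi_a=1/(Zy_a)$, we have $\omega_a=\sigma/(y_a+\sigma)$, and (A1) becomes
\begin{equation}\label{eq:debt}
v_a=w\,r_a(\qt_a-b),\qquad r_a\defn\frac1{y_a+\sigma},\qquad b=\frac{mr_0\qt_0+r_1\qt_1+r_2\qt_2}{mr_0+r_1+r_2}.
\end{equation}

\begin{lemma}\label{lem:deep}
In any step that starts with $y_1,y_2\geq M$, neither of the following quantities decreases:
\[
\Phi\defn\Delta y_2-y_1,\qquad\Phi'\defn\Phi-\frac{\Delta^2}{4}y_2.
\]
\end{lemma}

\begin{proof}
Let $a\in\{1,2\}$. Then $\omega_a\leq\Delta^4$, so $|v_a|\leq\xi$ by (A3). Since $y_av_a=w(1-\omega_a)(\qt_a-b)$ and $|e^{-v_a}-1+v_a|\leq\xi|v_a|$, we get
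\[
\big|y_a^+-y_a+w(\qt_a-b)\big|\leq4\xi w.
\]
Next, $y_0\leq1$ gives $r_a/r_0\leq(1+\sigma)/M\leq\Delta^4$, so $|b-\qt_0|\leq4\Delta^4\leq\xi$. Thus $\qt_a-b$ is within $3\xi$ of $q_a-q_0$. By \eqref{eq:q},
\[
\big|y_2^+-y_2+wx\big|\leq7\xi w,\qquad\big|y_1^+-y_1+w\Delta(x+\Delta)\big|\leq7\xi w.
\]
The terms in $x$ cancel in $\Phi$, leaving $\Phi^+-\Phi\geq(\Delta^2-14\xi)w\geq\Delta^2w/2$. As $y_2^+-y_2\leq2w$, the claim for $\Phi'$ follows too.
\end{proof}

Let $t_+\defn\min\{t:x^{(t)}>-\Delta/2\}$, so that $t_+\geq t_i$. For $t<t_+$, \eqref{eq:q} shows that $q_0$ and $q_1$ both exceed $q_2$ by at least $\Delta/2$. Hence $\qt_0$ and $\qt_1$ exceed $\qt_2$ by at least $\Delta/3$, and Lemma~\ref{lem:order} gives
\begin{equation}\label{eq:order}
y_2\geq\max\{y_0,y_1\}\qquad\text{for }t\leq t_+.
\end{equation}
In particular, $a_2$ carries at most a $1/K$ share of the weight in $b$, and so
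\begin{equation}\label{eq:fall}
-v_2\geq h\omega_2\Delta/4\qquad\text{for }t<t_+.
\end{equation}
Thus $y_2$ is nondecreasing up to time $t_+$.

\subsection{Proof of Lemma~\ref{lem:debt}}

For $t<t_i$ we have $q_0-q_1\geq\Delta^2\geq2\xi$. Lemma~\ref{lem:order} and \eqref{eq:order} give $y_0\leq y_1\leq y_2$. Therefore $Z\leq K/y_0=K(y_1y_2)^{1/m}\leq Ky_2^{2/m}$. Combining \eqref{eq:fall}, the identity $1/\omega_2=1+\nu Zy_2$ and Lemma~\ref{lem:basic}(i), we get
\[
\frac{h\Delta}4\leq|v_2|\Big(1+\lambda KL^2y_2^{K/m}\Big)\leq\log\frac{y_2^+}{y_2}+\lambda KL^2\Big((y_2^+)^{K/m}-y_2^{K/m}\Big).
\]
Sum over $t<t_i$ and divide by $\lambda$. Using $\log Y_i=\log(\lambda Y_i)+\log\frac1\lambda\leq\lambda Y_i+2\lambda^{-1/2}$ and $Y_i\geq1$, we obtain
\[
\frac{\Delta U_i}4\leq2\lambda^{-3/2}+2KL^2Y_i^{K/m}.
\]
Since $U_i\geq U_\star$, the first term on the right is at most $\Delta U_i/8$. Hence $Y_i^{K/m}\geq U_i/(16KL^3)\geq U_i/L^4$. \qed

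\subsection{Proof of Lemma~\ref{lem:amplify}}

Lemma~\ref{lem:debt}, together with $m/K\geq0.8$, gives
\begin{equation}\label{eq:Ybig}
Y_i\geq L^{16}(1+1/\lambda)^{6/5}\geq L^{12}M.
\end{equation}
By Lemma~\ref{lem:basic}(ii), every iteration with $x\leq0$ or $y_2\geq M$ precedes $t_{i+1}$. As $t_{i+1}<\infty$, the time $t_+$ is finite. For the same reason, the times $t_\star$, $t_{\mathsf a}$ and $t_{\mathsf b}$ defined below are finite and at most $t_{i+1}$, since $y_2\geq M$ from $t_+$ until they occur.

\paragraph{Stage I: the decoy clears its debt first.} We first show that $\Phi'\geq-eM$ at time $t_+$. Let $t'\leq t_+$ be the last iteration with $y_1<M$; it exists because $y_1^{(0)}=1$. If $t'=t_+$, the claim is immediate. Otherwise $y_1^{(t'+1)}\leq eM$, so $\Phi'\geq-eM$ at time $t'+1$. By \eqref{eq:order}, Lemma~\ref{lem:deep} applies to every step from $t'+1$ to $t_+$, and the claim follows.

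Since $y_2^{(t_+)}\geq Y_i$, we deduce from \eqref{eq:Ybig} that
\[
\Phi^{(t_+)}\geq\Delta^2Y_i/4-eM\geq\Delta^2Y_i/8.
\]
Let $t_\star$ be the first iteration from $t_+$ on with $y_1<M$. The bound $\Phi\geq\Delta^2Y_i/8$ implies $y_2\geq\Delta Y_i/8\geq M$. By Lemma~\ref{lem:deep} and induction, it therefore persists up to and including $t_\star$. Put $X\defn y_2^{(t_\star)}$. Then $X\geq Y_i/L^2$. By \eqref{eq:Ybig} and $\log X\leq6X^{1/6}$,
\begin{equation}\label{eq:Xbig}
X\geq100L^3M\log X.
\end{equation}

\paragraph{Stage II: the exits fall.} Let $t_{\mathsf a}$ and $t_{\mathsf b}$ be the first iterations after $t_\star$ with $y_2\leq3X/4$ and $y_2\leq X/2$, respectively. We claim that
\begin{equation}\label{eq:claim}
y_1<M\qquad\text{and}\qquad-v_0\geq\frac{w}{L^3(y_0+2M)}\qquad\text{for all }t\in[t_\star,t_{\mathsf b}).
\end{equation}
The first inequality holds at $t_\star$. Suppose that it holds at some $t\in[t_\star,t_{\mathsf b})$. Then $r_1\geq1/(2M)$ and $r_2\leq2/X$, so $r_2\leq\Delta^3r_1$ by \eqref{eq:Xbig}. The signal is nondecreasing, so $x>-\Delta/2$. Hence $\qt_1-\qt_0\geq\Delta^2/2-2\xi\geq\Delta^2/3$. From \eqref{eq:debt},
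\[
-v_0=wr_0\,\frac{r_1(\qt_1-\qt_0)+r_2(\qt_2-\qt_0)}{mr_0+r_1+r_2}
\geq\frac{w\Delta^2r_0r_1}{4K\max\{r_0,r_1\}}
=\frac{w\Delta^2\min\{r_0,r_1\}}{4K}.
\]
As $\min\{r_0,r_1\}\geq1/(y_0+2M)$ and $4K\leq L$, the second inequality in \eqref{eq:claim} holds at $t$.

It remains to check that $y_1^+<M$. If $y_1\leq y_0$, then $y_1$ is the smallest debt, so $y_1\leq1$ and $y_1^+\leq e<M$. If $y_1>y_0$, then $r_2\leq\Delta^3r_0$. The sign of $\qt_1-b$ is that of
\[
mr_0(\qt_1-\qt_0)+r_2(\qt_1-\qt_2)\geq r_0\big(\Delta^2/3-2\Delta^3\big)>0,
\]
so $y_1^+\leq y_1<M$. This proves \eqref{eq:claim} by induction.

Now let $\Psi\defn y_0+2M\log y_0$. By \eqref{eq:claim} and \eqref{eq:debt}, every step in $[t_\star,t_{\mathsf b})$ satisfies
\begin{equation}\label{eq:rates}
\Psi^+-\Psi\geq(y_0+2M)|v_0|\geq\frac w{L^3},\qquad y_2-y_2^+\leq y_2|v_2|\leq2w.
\end{equation}
At time $t_\star$ we have $y_0^{-m}=y_1y_2\leq X^2$, so $\Psi\geq-M\log X$. By time $t_{\mathsf a}$, the debt $y_2$ has dropped by at least $X/4$, so the values of $w$ over $[t_\star,t_{\mathsf a})$ sum to at least $X/8$. Thus $\Psi\geq X/(8L^3)-M\log X$ on $[t_{\mathsf a},t_{\mathsf b})$. On this interval, either $y_0\geq X$ or $y_0\geq X/(8L^3)-3M\log X$. In both cases, \eqref{eq:Xbig} gives $y_0\geq X/L^4$, and therefore
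\begin{equation}\label{eq:Zbig}
Z\geq\frac1{y_1}=y_0^my_2\geq\frac X2\Big(\frac X{L^4}\Big)^m\qquad\text{for all }t\in[t_{\mathsf a},t_{\mathsf b}).
\end{equation}

\paragraph{Stage III: the remaining debt is repaid slowly.} When $y_2\geq M$ we have $\omega_2\leq\xi$, so $|v_2|\leq\xi$ by (A3). Hence $y_2^{(t_{\mathsf a})}\geq\frac34e^{-\xi}X\geq0.7X$. By \eqref{eq:rates}, the values of $w$ over $[t_{\mathsf a},t_{\mathsf b})$ sum to at least $X/10$. Since $h=w\nu Z\geq\lambda wZ$ and $t_{\mathsf b}\leq t_{i+1}$, \eqref{eq:Zbig} yields
\[
U_{i+1}\geq\frac X{10}\cdot\frac X2\Big(\frac X{L^4}\Big)^m\geq\Big(\frac X{L^4}\Big)^K\geq\Big(\frac{Y_i}{L^6}\Big)^K.
\]
Finally, Lemma~\ref{lem:debt}, $6K\leq8m$ and $U_i\geq L^{24}$ give $(Y_i/L^6)^K\geq(U_i/L^{12})^m\geq U_i^{m/2}$. \qed

\section{Admissibility of TRPO (Lemma~\ref{lem:trpo})}\label{app:trpo}

We argue by induction on $t$. Suppose that all copies of $\cM$ have the same parameters, and that copies of an action have equal logits. If $g=0$, the step is zero and we take $h=0$ and $\qt=q$. Assume that $g\neq0$.

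The visitation probability of a state in $\cM^J$ is $1/J$ times its visitation probability in $\cM$. Thus damping $\lambda$ on $\cM^J$ and damping $J\lambda$ on $\cM$ give the same effective damping $\nu$. Moreover
\[
\|F\|\leq1/J=\rho\lambda,\qquad\text{where }\rho\defn\frac1{J\lambda}\leq L^{-6}.
\]

\paragraph{The conjugate gradient direction.} We use the following standard fact \citep[Chapter~6]{saad2003}. For a positive definite system $Ap=g$ with $g\neq0$, any conjugate gradient iterate after at least one step from zero satisfies $g-Ap=R(A)g$. Here $R(z)=\prod_{j=1}^k(1-z/\beta_j)$ for some $k\geq1$, and the Ritz values $\beta_j$ lie between the extreme eigenvalues of $A$.

For $A=F+\lambda_tI$, each factor of $R$ has modulus at most $\rho$ on the spectrum of $A$. Hence
\[
p=\frac{\varphi(F)g}{\lambda_t},\qquad\varphi(f)\defn\frac{\lambda_t\big(1-R(f+\lambda_t)\big)}{f+\lambda_t},
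\]
and $|\varphi-1|\leq2\rho$ on the spectrum of $F$. The matrix $\varphi(F)$ acts on each block separately, so all copies of $\cM$ take the same step.

\paragraph{Property (A1).} Let $\psi(f)\defn(1+f/\lambda)\varphi(f)$, so that $|\psi-1|\leq4\rho$ on the spectrum of $F$. By \eqref{eq:blocks}, the step at a state $s$ is
\[
v=h\,(F_s+\lambda I)^{-1}F_s\,\qt,\qquad h\defn\frac{\alpha_tH^2\lambda}{\lambda_t},\qquad\qt\defn\psi(F_s)q.
\]
The derivation of \eqref{eq:closed} applies verbatim with $\qt$ in place of $q$. We have $\|\qt-q\|_\infty\leq4\rho\sqrt K\leq\xi$. Both $F_s$ and $q$ are invariant under permutations of the copies of an action, and hence so is $\qt$.

\paragraph{Property (A3).} The step $v$ appears in each of the $J$ copies, so \eqref{eq:trpo} gives $\lambda J\|v\|_2^2\leq2\delta$. Thus $\|v\|_2\leq L^{-3}=\xi$.

\paragraph{Property (A2).} By \eqref{eq:blocks}, $g_s$ is a positive multiple of the vector with entries $\pi_a(q_a-\langle\pi,q\rangle)$, and these entries sum to zero. Therefore $\langle\pi^+,q\rangle-\langle\pi,q\rangle$ is a positive multiple of $\sum_ag_{s,a}(e^{v_a}-1)$. Using $v=\frac{\alpha_t}{\lambda_t}\varphi(F_s)g_s$ and $|e^{v_a}-1-v_a|\leq\xi|v_a|$, we get
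\[
\sum_ag_{s,a}(e^{v_a}-1)\geq\frac{\alpha_t}{\lambda_t}\|g_s\|_2^2\big(1-2\rho-\xi(1+2\rho)\big)\geq0.
\]
The policy improvement lemma gives (A2). \qed

\section{Convergence under small damping (Theorem~\ref{thm:upper})}\label{app:upper}

Fix a deterministic optimal policy $a^\star$, with transition matrix $P^\star$. Put
\[
h\defn\eta H^2,\qquad B\defn\log K+2h,\qquad e_t\defn\Vb^\star-\Vb^{(t)},\qquad p_t(s)\defn\pi^{(t)}(a^\star(s)\mymid s).
\]
The entries of $e_t$ lie in $[0,1]$, and are nonincreasing in $t$ by Lemma~\ref{lem:step}. Let $E_j\defn\sum_{t=1}^je_t$. We prove by induction on $0\leq j\leq T$ that
\begin{equation}\label{eq:induct}
h\|E_j\|_\infty\leq HB\qquad\text{and}\qquad\min_sp_j(s)\geq e^{-HB}.
\end{equation}
Both claims are clear for $j=0$. Suppose that they hold at all times before $j$.

Consider $t<j$, a state $s$ and the action $a=a^\star(s)$. By \eqref{eq:closed}, the induction hypothesis and \eqref{eq:lambda-small},
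\[
\frac{\nu v_a}{\pi_a}=h(1-\omega_a)(q_a-b)\leq\frac{h\nu}{\pi_a}\leq\frac{h\lambda He^{HB}}{\mu_{\min}}\leq\frac hT.
\]
Also $q_a=\Vb^\star(s)-\gamma(P^\star e_t)(s)$, and $\langle\pi^+,q\rangle\leq\Vb^{(t+1)}(s)$ because the Q-values are nondecreasing in $t$. The left inequality in \eqref{eq:sandwich} thus gives, entrywise,
\[
h\big(e_{t+1}-\gamma P^\star e_t\big)\leq\log p_{t+1}-\log p_t+h/T.
\]
Sum over $t<j$, and use $p_0=1/K$ and $\sum_{t<j}e_t\leq E_j+1$. This yields
\begin{equation}\label{eq:tele}
h\big(E_j-\gamma P^\star E_j\big)\leq\log p_j+B.
\end{equation}
Since $\log p_j\leq0$, we get $h(1-\gamma)\|E_j\|_\infty\leq B$, which is the first claim in \eqref{eq:induct}. Substituting this into \eqref{eq:tele} and using $E_j\geq0$ gives $\log p_j\geq-B-\gamma HB=-HB$, which is the second.

Finally, monotonicity gives $e_T\leq E_T/T$, and hence
\[
\big\|V^\star-V^{(T)}\big\|_\infty=H\|e_T\|_\infty\leq\frac{H^2B}{hT}=\frac{\log K}{\eta T}+\frac{2H^2}T.
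\]
This completes the proof. \qed

\end{document}
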